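\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\CD}{{}_0^C{\rm D}_t^{\alpha}}
\newcommand{\D}[1]{{}_{#1}{\rm D}_t^{\alpha}}
\newcommand{\Iot}{{}_0{\rm I}_t}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Control through memory for fractional porous medium systems}
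\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider the dispersive system $\CD y=\Delta(f(y)Ay)+1_\omega Bu$ on a bounded domain, where $0<\al<1$, the matrix $A$ is symmetric and positive definite, $f(y)=(Ay\cdot y)^{(m-1)/2}$ and $m>1+\al$. For controls and states without constraints on sign or size, we show that the Kalman rank condition is necessary and sufficient for global approximate controllability, from any open set $\omega$ and in any time. Under this condition, a control acting only during an arbitrarily short initial period can make the solution follow any continuous curve on a later interval, up to an arbitrarily small error. This covers the time-fractional porous medium equation with $m>1+\al$, and the same holds for the time-fractional $p$-Laplace equation with $p>2+\al$. Both results follow from a Kalman type theorem for a class of odd, homogeneous, uniformly monotone operators in Hilbert spaces. The proof prescribes the memory of the system by feedback and then lets the memory act as the control.

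\vskip5pt
\noindent{\bf MSC (2020):} Primary: 93B05, 35R11; Secondary: 26A33, 35K65, 47H05
\end{abstract}

%%%%%
\section{Introduction}
%%%%%

Fractional time derivatives are used to describe diffusion in media which retain a record of their past. If the diffusivity also depends on the state, as it does for a gas in a porous medium or for a population avoiding crowding, one obtains quasilinear equations with memory. Their solvability and qualitative behavior have been studied extensively (see e.g.\ \cite{Akagi,GPV,Gripenberg,LS,VZ}). Much less is known about controlling them, and the survey \cite{CCEM} lists the controllability of nonlinear and fractional models among the open questions of the field.

Our starting point is the work of Joli\'c, Konjik and Mitrovi\'c \cite{JKM}. They replace the partial differential equations for dispersing populations from \cite{BGHP} by the finite-dimensional system
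\begin{equation}\label{ode}
\CD y=-f(y)Ay+Bu,\qquad 0<\al<1,
\end{equation}
and study whether the Kalman rank condition
\begin{equation}\label{kalman}
{\rm rank}\,[B|AB|\cdots|A^{d-1}B]=d
\end{equation}
gives global controllability in spite of the nonlinearity. Their positive answer needs an additional growth assumption on $f$. Indeed, if $f(y)y$ is bounded, then the component of $y(T)$ orthogonal to the range of $B$ is bounded independently of $u$. We shall not use their theorem.

In this paper we treat the question with the space variable restored. Let $\Omega\subset\R^n$ be a bounded connected open set and $\omega\subset\Omega$ a nonempty open set. We consider
\begin{equation}\label{pde}
\begin{split}
\CD y&=\Delta\big(f(y)Ay\big)+1_\omega Bu\quad\text{in }(0,T)\times\Omega,\\
f(y)Ay&=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0.
\end{split}
\end{equation}
Here $y$ takes values in $\R^d$, $u$ takes values in $\R^N$, $A\in\R^{d\times d}$ is symmetric and positive definite, $B\in\R^{d\times N}$, and
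\begin{equation}\label{f}
f(y)=(Ay\cdot y)^{\frac{m-1}{2}},\qquad m>1+\al.
\end{equation}
Thus the control acts on a part of the domain and on some of the components. For $d=1$ this is the time-fractional porous medium equation. The exponent $m=2$ of the crowding model, and every larger one, is admitted for all $\al\in(0,1)$.

Our aim is to prove that \eqref{kalman} is necessary and sufficient for the global approximate controllability of \eqref{pde}, \eqref{f} in any time, and that it gives much more. Let $0<t_0<t_1<T$. For every initial state, every continuous curve $z:[t_1,T]\to L^{m+1}(\Omega;\R^d)$ and every $\eps>0$, we find a control such that
\begin{equation}\label{goal}
u(t)=0\ \text{ for }t>t_0,\qquad \|y(t)-z(t)\|_{L^{m+1}}\le\eps\ \text{ for }t\in[t_1,T]
\end{equation}
(Theorem \ref{thm:pde}). So the free evolution can be chosen in advance on all of $\Omega$. This is impossible for $\al=1$, where the $H^{-1}$ norm of an uncontrolled solution cannot increase. We also prove the analogous statement for the $p$-Laplace equation with $p>2+\al$. Both are instances of Theorem \ref{thm:main}, which concerns odd, uniformly monotone operators $\cA$, homogeneous of degree $m>1+\al$ and nondegenerate at one point. For these, the only obstruction to approximate controllability is a proper closed linear subspace which contains the control directions and is invariant under $\cA^{-1}$. Controls and solutions are allowed to be large and to change sign. The range $1<m\le1+\al$ remains open.

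The idea is to control the memory of the system rather than its state. The past acts on the present as a force, which is determined by the primitive of $y$. A short and strong control changes this primitive almost instantly. Such a jump leaves behind a force of size $t^{-1-\al}$, and the diffusion responds with a state of size $t^{-(1+\al)/m}$, which is integrable precisely when $m>1+\al$. Integrability lets us accumulate the responses into jumps in new directions, and then steer the primitive along any Lipschitz path by feedback. Once the past is prescribed, it acts as a control distributed over the whole domain.

For linear fractional systems, the Kalman criterion goes back to \cite{Matignon}, and approximate controllability of the fractional diffusion equation was proved in \cite{FY}. Exact versions fail already in the linear case. The state cannot be kept at rest \cite{LZ}, and bounded localized controls do not in general bring the diffusion equation to zero \cite{CEM}. For $\al=1$, D\'iaz and Ramos \cite{DR} found an obstruction for fast diffusion and obtained approximate controllability for nonlinearities which are essentially linear at infinity. Null controllability problems for slow diffusion were studied in \cite{CDDM,Geshkovski}. We know of no earlier global controllability theorem for a degenerate quasilinear time-fractional equation with a localized control.

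Two ingredients of our proof have well-known antecedents. Enlarging the set of control directions step by step is the saturation method of \cite{JK,AS}. There one iterates the nonlinearity, which for a differential operator cannot enlarge supports, whereas we iterate its inverse. The approximation of arbitrary functions by means of a freely chosen past is due to Bucur \cite{Bucur}, following \cite{DSV}. Our task is to produce such a past through the nonlinear equation.

Section \ref{sec:prel} collects the notation and the required facts on fractional derivatives and monotone operators. In Section \ref{sec:memory} we solve the control problem for the memory. Section \ref{sec:main} contains the main theorem and its application to diffusion equations. Solvability of the Cauchy problem is proved in the Appendix.

%%%%%
\section{Preliminaries}\label{sec:prel}
%%%%%

Throughout, $0<\al<1$ and $m>1+\al$. By $H$ we denote a real Hilbert space with norm $\|\cdot\|$. We write $s^{[k]}=|s|^k\,{\rm sgn}\,s$ and $c_\al=\al/\Gamma(1-\al)$. The fractional integral $\Iot^\al$ is the convolution with $t^{\al-1}/\Gamma(\al)$.

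\begin{definition}
A function $y:(a,b]\to H$ is regular if it is continuous and integrable, and each $t\in(a,b]$ has a left neighborhood on which $y$ is Lipschitz. Its Riemann--Liouville derivative, written in the Marchaud form, is
\begin{equation}\label{marchaud}
\D{a}y(t)=\frac{y(t)}{\Gamma(1-\al)(t-a)^\al}+c_\al\int_a^t\frac{y(t)-y(s)}{(t-s)^{1+\al}}\,ds.
\end{equation}
If $y\in C([0,T];H)$ is regular on $(0,T]$, its Caputo derivative is $\CD y=\D{0}(y-y(0))$.
\end{definition}

For absolutely continuous regular functions, integration by parts gives the usual formula $\CD y=\Iot^{1-\al}y'$. The following standard properties (cf.\ \cite{Akagi,VZ}) are read off directly from \eqref{marchaud}.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] If a regular real function $r$ attains a positive maximum at $t$, then $\D{a}r(t)\ge r(t)(t-a)^{-\al}/\Gamma(1-\al)>0$.
\item[(ii)] Let $\varphi:H\to[0,\infty]$ be convex with $\varphi(0)=0$, and let $y$ and $\varphi\circ y$ be regular. Then $\D{a}(\varphi\circ y)(t)\le\la\xi,\D{a}y(t)\ra$ for every $\xi\in\partial\varphi(y(t))$.
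\item[(iii)] For $0\le k<1$, the function $\D{a}(t-a)^{-k}$ is a constant multiple of $(t-a)^{-k-\al}$.
\end{itemize}
\end{lemma}

\subsection{The memory term}

For a bounded measurable function $y:(-\infty,a]\to H$ with primitive $P$, and for $t>a$, put
\begin{equation}\label{memory}
\cM_ay(t)=c_\al\int_{-\infty}^a\frac{y(s)}{(t-s)^{1+\al}}\,ds
=(1+\al)c_\al\int_{-\infty}^a\frac{P(a)-P(s)}{(t-s)^{2+\al}}\,ds.
\end{equation}
The two expressions agree by Fubini's theorem, and they give
\begin{equation}\label{membound}
\|\cM_ay(t)\|\le\frac{\sup\|y\|}{\Gamma(1-\al)(t-a)^{\al}},\qquad
\|\cM_ay(t)\|\le\frac{2c_\al\sup\|P\|}{(t-a)^{1+\al}}.
\end{equation}
We always extend solutions to negative times by their initial value. Then
\begin{equation}\label{split}
\CD y(t)=\D{a}y(t)-\cM_ay(t),\qquad 0\le a<t.
\end{equation}
The next lemma is a simple form of the approximation property from \cite{Bucur}.

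\begin{lemma}\label{lem:runge}
Let $0<t_0<T$ and $y_0\in H$. The functions $\cM_{t_0}\zeta$, where $\zeta$ is bounded, measurable and equal to $y_0$ on $(-\infty,0]$, form a set whose closure in the uniform norm on $(t_0,T]$ contains $C([t_0,T];H)$.
\end{lemma}

\begin{proof}
The negative times contribute a fixed continuous function. Also, finite sums of scalar functions times fixed vectors are dense in $C([t_0,T];H)$. Hence we may take $y_0=0$ and $H=\R$.

Suppose that a measure $\mu$ on $[t_0,T]$ annihilates $\cM_{t_0}\zeta$ for all $\zeta\in C_c(0,t_0)$. Then $\int(t-s)^{-1-\al}d\mu(t)=0$ for $0<s<t_0$. Differentiating at $s=t_0/2$, we see that $(t-t_0/2)^{-1-\al}\mu$ annihilates all polynomials in $(t-t_0/2)^{-1}$. Hence $\mu=0$.
\end{proof}

\subsection{A nonlinear fractional system}

Let $U$ be a Hilbert space and $\cB:U\to H$ a bounded linear operator. We study
\begin{equation}\label{abs}
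\CD y+\cA y=\cB u,\qquad y(0)=y_0,
\end{equation}
where $\cA:\dom\cA\to H$ is single-valued, densely defined, and satisfies:
\begin{itemize}
\item[(a1)] $\cA$ is onto, and there is $\kappa>0$ such that $\la\cA y-\cA z,y-z\ra\ge\kappa\|y-z\|^{m+1}$ for all $y,z\in\dom\cA$;
\item[(a2)] $sy\in\dom\cA$ and $\cA(sy)=s^{[m]}\cA y$ for all $s\in\R$ and $y\in\dom\cA$;
\item[(a3)] there are $v_*\in\dom\cA$ and $\kappa_*>0$ such that $\la\cA y-\cA v_*,y-v_*\ra\ge\kappa_*\|y-v_*\|^2$ for all $y\in\dom\cA$.
\end{itemize}
By (a1), the inverse $\cS=\cA^{-1}:H\to H$ is monotone and continuous, so $\cS$ and $\cA$ are maximal monotone. Thus, for $\lambda>0$, the resolvents $J_\lambda=(I+\lambda\cA)^{-1}$ are nonexpansive on $H$, and they converge pointwise to the identity as $\lambda\to0$ (see \cite{Brezis}).

Let $y,z:(a,b]\to\dom\cA$ be regular, and put
\begin{equation}\label{re}
r=\|y-z\|,\qquad e=(\D{a}y+\cA y)-(\D{a}z+\cA z).
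\end{equation}
We apply Lemma \ref{lem:basic} (ii) to the norm. At every $t$ with $r(t)>0$, it gives
\begin{align}
\D{a}r+\kappa r^m&\le\|e\|,\label{comp1}\\
\D{a}r+\kappa_*\Lambda^{m-1}r&\le\|e\|\qquad\text{if }z(t)=\Lambda v_*,\ \Lambda>0.\label{comp2}
\end{align}
The first inequality uses (a1), and the second uses (a2) and (a3).

A \emph{step control} is a function which is constant on each interval $(s_j,s_{j+1}]$ of a finite partition. Solvability of \eqref{abs} belongs to the theory of \cite{Gripenberg,Akagi}. We need the equation to hold at every time, so we prove the following version in the Appendix.

\begin{proposition}\label{prop:cauchy}
Let $y_0\in\dom\cA$ and let $u$ be a step control. There is a unique $y\in C([0,T];H)$, regular on $(0,T]$, which satisfies \eqref{abs} at every $t\in(0,T]$. The function $\cA y$ is bounded. Two such solutions satisfy
\begin{equation}\label{stab}
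\|y-\tilde y\|\le\|y_0-\tilde y_0\|+\Iot^\al\|\cB(u-\tilde u)\|.
\end{equation}
If a closed subspace $V$ contains $y_0$ and $\ran\cB$, and $J_\lambda V\subset V$ for all $\lambda>0$, then $y$ takes values in $V$.
\end{proposition}

We call these solutions \emph{trajectories}. For $y_0\in H$ and $u\in L^\infty(0,T;U)$, the solution is defined as the uniform limit of trajectories, by means of \eqref{stab}.

\subsection{Invariant subspaces}

We call a closed linear subspace $V\subset H$ \emph{invariant} if $\cS V\subset V$. Our version of the Kalman condition is:
\begin{itemize}
\item[(K)] the only invariant subspace containing $\ran\cB$ is $H$.
\end{itemize}

\begin{lemma}\label{lem:inv}
Let $V$ be an invariant subspace.
\begin{itemize}
\item[(i)] If $v\in\dom\cA$, $\lambda\ge0$ and $v+\lambda\cA v\in V$, then $v\in V$ and $\cA v\in V$.
\item[(ii)] If $Y\in C^1([a,b];H)$ solves $Y'+\cA Y=0$ and $Y(a)\in V$, then $Y(b)\in V$.
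\end{itemize}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $V^\perp$, let $v\in\dom\cA$, and put $\xi=(I-\Pi)\cA v$. Since $\cS\xi\in V$,
\[
\la\Pi\cA v,\Pi v\ra=\la\cA v-\xi,v-\cS\xi\ra\ge\kappa\|v-\cS\xi\|^{m+1}.
\]
In case (i), the left-hand side equals $-\lambda\|\Pi\cA v\|^2\le0$, so $v=\cS\xi$ and $\cA v=\xi$. In case (ii), the inequality shows that $\|\Pi Y\|^2$ is nonincreasing.
\end{proof}

%%%%%
\section{Control of the memory}\label{sec:memory}
%%%%%

In this section we show that, under (K), the primitive of $y$ can be steered along any Lipschitz path starting at zero. Assumption (a3) is not needed here. We set
\[
\beta=\frac{\al}{m-1},\qquad\gamma=\frac{1+\al}{m},\qquad\sigma=1-\gamma,\qquad\theta=\gamma+\frac{\sigma}{m}.
\]
The assumption $m>1+\al$ gives $0<\beta<\gamma<\theta<1$. The basic estimate says that certain nonintegrable forces have an integrable effect.

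\begin{lemma}\label{lem:barrier}
Let $y,z:(a,a+\ell]\to\dom\cA$ be regular, let $r,e$ be given by \eqref{re}, and write $\tau=t-a$. Suppose that $r=O(\tau^{-\gamma})$ and
\[
\|e(t)\|\le\lambda\,\ell^\sigma\tau^{-1-\al-\sigma}.
\]
(The last bound holds in particular if $\|e(t)\|\le\lambda\tau^{-1-\al}$.) Then
\[
r(t)\le K\big(\lambda^{1/m}\ell^{\sigma/m}\tau^{-\theta}+\tau^{-\beta}\big),\qquad
\int_a^{a+\ell}r\,dt\le K'\big(\lambda^{1/m}\ell^{\sigma}+\ell^{1-\beta}\big),
\]
where $K$ and $K'$ depend only on $\al$, $m$ and $\kappa$.
\end{lemma}

\begin{proof}
Let $\bar r$ be the right-hand side of the first estimate. Since $\bar r^{\,m-1}\ge K^{m-1}\tau^{-\al}$, Lemma \ref{lem:basic} (iii) gives
\[
|\D{a}\bar r|\le C\tau^{-\al}\bar r\le CK^{1-m}\bar r^{\,m}.
\]
As $m\theta=1+\al+\sigma$, for large $K$ we obtain $\D{a}\bar r+\kappa\bar r^{\,m}\ge\frac\kappa2\bar r^{\,m}\ge\|e\|$.

The function $r-\bar r$ is negative near $a$, because $\theta>\gamma$ (we may assume $\lambda>0$). If it were positive somewhere, it would attain a positive maximum. At that point Lemma \ref{lem:basic} (i) gives $\D{a}r+\kappa r^m>\D{a}\bar r+\kappa\bar r^{\,m}\ge\|e\|$, contrary to \eqref{comp1}. The second estimate follows by integration.
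\end{proof}

\subsection{Deposits}

\begin{definition}
Let $y$ be a trajectory on $[0,a]$, $a\ge0$. A deposit of $v\in H$ with tolerance $\nu>0$ is a continuation of $y$, by a step control, to an interval $[0,b]$ with $a<b\le a+\nu$, such that
\[
\Big\|\int_a^by\,ds-v\Big\|\le\nu,\qquad\Big\|\int_a^ty\,ds\Big\|\le\|v\|+\nu\quad\text{for }t\in[a,b].
\]
A pause is a continuation with $u=0$. By $W$ we denote the set of $v\in H$ such that every real multiple of $v$ can be deposited, with every tolerance, after every trajectory.
\end{definition}

\begin{lemma}\label{lem:W}
The set $W$ is a closed linear subspace containing $\cS(\ran\cB)$.
\end{lemma}

\begin{proof}
It is immediate from the definition that $W$ is closed and stable under scalar multiplication. Let $v,v'\in W$. Deposit $v/k$ and $v'/k$ alternately, $k$ times each, with tolerance $k^{-2}$. This takes time $O(1/k)$. The integral of $y$ stays within $O(1/k)$ of the segment from $0$ to $v+v'$, and it ends within $O(1/k)$ of $v+v'$. The same applies to multiples, so $v+v'\in W$.

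By (a2), the set $\cS(\ran\cB)$ is stable under scalar multiplication. So it remains to deposit $v=\cS\cB u_0$ for $u_0\in U$. Use the control $\delta^{-m}u_0$ on $(a,a+\delta]$, where $\delta\le1$, and compare $y$ with the constant $z=v/\delta$. Since $\cA z=\delta^{-m}\cB u_0$, formulas \eqref{split} and \eqref{membound} give
\[
\|e\|=\|\cM_ay-\D{a}z\|\le C\delta^{-1}\tau^{-\al}\le C\tau^{-1-\al},
\]
with $C$ independent of $\delta$. By Lemma \ref{lem:barrier}, $\int_a^{a+\delta}\|y-v/\delta\|\,dt\to0$ as $\delta\to0$.
\end{proof}

The next proposition is the central step. We alternate two opposite deposits, separated by pauses of unequal lengths. The deposits cancel, but the responses to them do not, because $\cA$ is nonlinear.

\begin{proposition}\label{prop:saturation}
The subspace $W$ is invariant.
\end{proposition}

\begin{proof}
Let $c\in W$ and $v=\cS c$. By (a2), it suffices to deposit $v$, with a given tolerance $\eps$, after a given trajectory on $[0,a]$. Fix $\rho>0$ with $\rho\|c\|\le\eps/4$.

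For $x>x'>0$ we have $(x-x')^{1/m}>x^{1/m}-(x')^{1/m}$. Moreover, $\int_0^\infty(\tau^{-\gamma}-(\tau+1)^{-\gamma})\,d\tau=1/\sigma$. Hence we can fix $L\ge1$ such that
\begin{equation}\label{gain}
g_0:=\int_0^L\big(\tau^{-1-\al}-(\tau+1)^{-1-\al}\big)^{1/m}d\tau-\frac1\sigma>0.
\end{equation}
Let $\delta>0$ be small. A \emph{cycle} consists of a deposit of $-\rho c$, a pause of length $\delta$, a deposit of $\rho c$, and a pause of length $L\delta$. All deposits have tolerance $\delta^3$. The constants $C$ below are independent of $\delta$, of the cycle, and of the way the deposits are realized.

\smallskip
\noindent\emph{Step 1: the expected response.} Let $\chi=-1$ from the end of the first deposit of each cycle (included) to the end of its second deposit (excluded), and let $\chi=0$ at all other times. On a pause $(b,b+\ell]$, write $\tau=t-b$ and define
\[
g(t)=\rho(1+\al)c_\al\int_{-\infty}^b\frac{\chi(b)-\chi(s)}{(t-s)^{2+\al}}\,ds.
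\]
On the first pause of a cycle the numerator takes the values $-1$ and $0$. On the second it takes the values $0$ and $1$, and it equals $1$ on $[b-\delta,b)$. Thus, on the first and on the second pause respectively,
\begin{equation}\label{gbounds}
-\tau^{-1-\al}\le\frac{g}{\rho c_\al}<0,\qquad
\tau^{-1-\al}-(\tau+\delta)^{-1-\al}\le\frac{g}{\rho c_\al}\le\tau^{-1-\al}.
\end{equation}

Let $\Theta(t)$ be the integral of $g^{[1/m]}$ over the pauses up to time $t$. By \eqref{gain} and \eqref{gbounds}, each cycle increases $\Theta$ by at least $(\rho c_\al)^{1/m}g_0\delta^\sigma$, and the variation of $\Theta$ over a cycle is at most $C\delta^\sigma$. We repeat the cycle until, at the end of one, $\Theta\ge1$. This takes at most $C\delta^{-\sigma}$ cycles and time at most $C\delta^{\gamma}$. Throughout we have $|\Theta|\le1+C\delta^\sigma$.

\smallskip
\noindent\emph{Step 2: the actual response.} On each pause put $z=g^{[1/m]}v$, so that $\cA z=gc$. We claim that, for small $\delta$,
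\begin{equation}\label{claim}
\int_b^{b+\ell}\|y-z\|\,dt\le C\big(\delta^{\sigma+\sigma/m}+\delta^{1-\beta}\big)\le\delta^\sigma
\end{equation}
on every pause. We argue by induction, using only the bound $\delta^\sigma$ on the earlier pauses. By \eqref{gbounds}, the integral of $\|y\|$ over each of those is at most $C\delta^\sigma$.

Let $\cD$ be the union of the deposit intervals, each taken without its right endpoint. Decompose
\begin{equation}\label{decomp}
P(t):=\int_a^ty\,ds=\rho\chi(t)c+Q(t)+E(t),\qquad Q(t)=\int_a^t(1-1_{\cD})y\,ds.
\end{equation}
For small $\delta$ there are at most $1/\delta$ deposits. The definition of a deposit then gives
\begin{equation}\label{Ebound}
|\cD|\le\delta^2,\qquad\|E\|\le\delta^2+\rho\|c\|1_{\cD}.
\end{equation}
Inserting \eqref{decomp} into \eqref{memory}, we get $\cM_by=gc+e_Q+e_E$, where $e_Q$ and $e_E$ are the contributions of $Q$ and $E$. By \eqref{split}, the function $e$ from \eqref{re} equals $e_Q+e_E-\D{b}z$ on the current pause. We estimate the three terms, using $\tau\le L\delta$.

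An interval $[s,b]$ meets at most $1+(b-s)/\delta$ earlier pauses, and $y$ is bounded on $(-\infty,a]$. Hence $\|Q(b)-Q(s)\|\le C\delta^\sigma(1+(b-s)/\delta)$, and
\[
\|e_Q\|\le C\delta^\sigma\big(\tau^{-1-\al}+\delta^{-1}\tau^{-\al}\big)\le C\delta^\sigma\tau^{-1-\al}.
\]
From \eqref{Ebound} we obtain
\[
\|e_E\|\le C\delta^2\tau^{-1-\al}+C\min\{\tau^{-1-\al},\delta^2\tau^{-2-\al}\}\le C\delta^{2\sigma}\tau^{-1-\al-\sigma}.
\]
The integrand defining $g$ has one sign, so $|g'|\le(2+\al)|g|/\tau$. Therefore $\|z\|+\tau\|z'\|\le C\tau^{-\gamma}$. Splitting the integral in \eqref{marchaud} at the midpoint of $(b,t)$ gives
\[
\|\D{b}z\|\le C\tau^{-\gamma-\al}\le C\delta^\sigma\tau^{-1-\al}.
\]
Thus Lemma \ref{lem:barrier} applies with $\lambda=C\delta^\sigma$ and gives the first inequality in \eqref{claim}. Since $1-\beta>\sigma$, the middle term in \eqref{claim} is $o(\delta^\sigma)$. This completes the induction.

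\smallskip
\noindent\emph{Step 3: conclusion.} Summing \eqref{claim} over the $O(\delta^{-\sigma})$ pauses, we find that $Q=\Theta v+o(1)$ as $\delta\to0$, uniformly from time $a$ to the final time. By \eqref{decomp} and \eqref{Ebound}, $\|P\|\le\|v\|+\eps/2+o(1)$ on this interval. At the final time we have $\chi=0$, $\|E\|\le\delta^2$ and $\Theta=1+o(1)$, so $P=v+o(1)$. For small $\delta$ this is the required deposit.
\end{proof}

\subsection{Prescribing the past}

\begin{proposition}\label{prop:past}
Assume {\rm(a1)}, {\rm(a2)} and {\rm(K)}. Let $t_0>0$, $y_0\in\dom\cA$ and $\eps\in(0,1)$, and let $\zeta:(0,t_0]\to H$ be bounded and measurable. Then there is a trajectory starting from $y_0$ such that
\[
\Big\|\int_0^t(y-\zeta)\,ds\Big\|\le\eps,\qquad t\in[0,t_0].
\]
\end{proposition}

\begin{proof}
The subspace $W$ is invariant and contains $\cS(\ran\cB)$. By Lemma \ref{lem:inv} (i) with $\lambda=0$, it contains $\ran\cB$. Hence (K) gives $W=H$.

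Extend $\zeta$ by $y_0$ for $t\le0$ and by $0$ for $t>t_0$, and put $E(t)=\int_0^t(y-\zeta)\,ds$. Suppose that $y$ has been constructed up to a time $a$, with
\begin{equation}\label{loop}
\|E\|\le\eps\ \text{ on }(-\infty,a],\qquad\|E(a)\|\le\eps/8.
\end{equation}
This is true for $a=0$. Make a pause of length $\delta\le1$. By \eqref{membound},
\[
\|\cM_ay\|\le\|\cM_a\zeta\|+\|\cM_a(y-\zeta)\|\le C(t-a)^{-1-\al},
\]
where $C$ depends only on $\al$ and $\sup\|\zeta\|$. Lemma \ref{lem:barrier} with $z=0$ gives $\int_a^{a+\delta}\|y\|\,dt\le C\delta^\sigma$. We can therefore fix $\delta$, independently of $a$ and of the past, so that $\|E\|\le\eps/4$ during the pause.

Next, deposit $-E(a+\delta)$ with a tolerance $\nu$ satisfying $\nu(1+\sup\|\zeta\|)\le\eps/8$. During this deposit $\|E\|\le5\eps/8$, and at its end $\|E\|\le\eps/8$. So \eqref{loop} holds again at a time later than $a+\delta$. After finitely many repetitions we pass $t_0$, and we restrict the trajectory to $[0,t_0]$.
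\end{proof}

%%%%%
\section{The main result}\label{sec:main}
%%%%%

Proposition \ref{prop:past} prescribes the memory up to an error $\lambda(t-t_0)^{-1-\al}$ with $\lambda$ small. This is not yet enough, since the term $\tau^{-\beta}$ in Lemma \ref{lem:barrier} does not tend to zero with $\lambda$. We remove it by letting the memory first hold the state near $\Lambda v_*$, where the equation is strongly contracting.

A curve $z$ with values in $\dom\cA$ is called \emph{admissible} if $z$ is Lipschitz and $\cA z$ is continuous. Since $\cA J_\lambda=(I-J_\lambda)/\lambda$, the image of a Lipschitz curve under $J_\lambda$ is admissible. Hence admissible curves are dense among continuous curves, and any two points of $\dom\cA$ are joined by an admissible curve.

An \emph{energy} for $\cA$ is a convex lower semicontinuous function $\varphi:H\to[0,\infty]$ with $\varphi(0)=0$ and $\cA y\in\partial\varphi(y)$ for all $y\in\dom\cA$.

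\begin{proposition}\label{prop:future}
Assume {\rm(a1)--(a3)} and {\rm(K)}. Let $0<t_0<t_1<T$ and $y_0\in H$, and let $z$ be admissible on $[t_1,T]$. For every $\eta\in(0,1)$ there is a step control, vanishing on $(t_0,T]$, such that the solution of \eqref{abs} satisfies $\|y-z\|\le\eta$ on $[t_1,T]$. If $\cA$ has an energy $\varphi$, then also $\varphi(y)\le\varphi(z)+C\eta$ on $[t_1,T]$, with $C$ independent of $\eta$.
\end{proposition}

\begin{proof}
Fix $t_0<s_1<s_2<t_1$ and write $\tau=t-t_0$. For $\Lambda>0$, extend $z$ to an admissible curve on $[t_0,T]$ which equals $\Lambda v_*$ on $[t_0,s_1]$ and $z(t_1)$ on $[s_2,t_1]$. Put $F=\D{t_0}z+\cA z$. We first consider any trajectory whose control vanishes after $t_0$ and which satisfies
\begin{equation}\label{hyp}
\|\cM_{t_0}y-F\|\le\lambda\tau^{-1-\al}\quad\text{on }(t_0,T].
\end{equation}
The parameters $\Lambda$ and $\lambda\in(0,1]$ will depend on $\eta$, but not on the trajectory.

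\smallskip
\noindent\emph{Step 1: estimate in $H$.} In \eqref{re}, with $a=t_0$, we have $e=\cM_{t_0}y-F$. Lemma \ref{lem:barrier} gives
\begin{equation}\label{rough}
r=\|y-z\|\le K_1\tau^{-\theta},
\end{equation}
with $K_1$ independent of $\Lambda$ and $\lambda$. For $0<h<(s_1-t_0)/2$, let $q$ be a smooth function on $(t_0,T]$ such that $0\le q\le K_1\tau^{-\theta}$, with $q=K_1\tau^{-\theta}$ for $\tau\le h$ and $q=0$ for $\tau\ge2h$. As $h\to0$ we have $\int q\,dt\to0$, so $\D{t_0}q\to0$ uniformly on $[s_1,T]$.

Put $\eta'=\eta T^{-\al}/(2\Gamma(1-\al))$, so that $\D{t_0}\eta\ge2\eta'$. Choose first $h$, then $\Lambda$ and $\lambda$, such that
\[
|\D{t_0}q|\le\eta'\ \text{ on }[s_1,T],\qquad
|\D{t_0}q|\le\kappa_*\Lambda^{m-1}\eta\ \text{ on }[t_0+h,s_1],\qquad
\lambda\le\eta'h^{1+\al}.
\]
Suppose that $r-\eta-q$ is positive somewhere. By \eqref{rough}, it attains a positive maximum at some $t>t_0+h$. There $r>\eta$, $\|e\|\le\eta'$ and $\D{t_0}r>2\eta'+\D{t_0}q$. If $t\le s_1$, then $\D{t_0}r+\kappa_*\Lambda^{m-1}r>2\eta'$, contrary to \eqref{comp2}. If $t>s_1$, then $\D{t_0}r>\eta'$, contrary to \eqref{comp1}. Hence $r\le\eta+q$, and in particular $r\le\eta$ on $[s_1,T]$.

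\smallskip
\noindent\emph{Step 2: estimate of the energy.} For $t>s_2$ we have
\[
\D{s_2}y+\cA y=\D{s_2}z+\cA z+e+c_\al\int_{t_0}^{s_2}\frac{y(s)-z(s)}{(t-s)^{1+\al}}\,ds.
\]
The restriction of $z$ to $[s_2,T]$ does not depend on $\eta$. By \eqref{hyp} and \eqref{rough}, the right-hand side is therefore bounded by $C(t-s_2)^{-\al}$, with $C$ independent of $\eta$.

Since $\cA y$ and $\cA z$ are bounded subgradients, $\varphi(y)$ is regular and bounded, and $\varphi(z)$ is Lipschitz. Lemma \ref{lem:basic} (ii) and Young's inequality give
\[
\D{s_2}\varphi(y)\le\la\cA y,\D{s_2}y\ra\le C(t-s_2)^{-2\al}-\tfrac12\|\cA y\|^2.
\]
The function $\psi=\varphi(y)-\varphi(z)$ satisfies $\psi\le\la\cA y,y-z\ra\le\eta\|\cA y\|$. Consequently,
\[
\D{s_2}\psi+\frac{\psi^2}{2\eta^2}\le C(t-s_2)^{-2\al}\qquad\text{wherever }\psi>0.
\]
By Lemma \ref{lem:basic} (iii), the function $C'\eta(t-s_2)^{-\al}$ satisfies the opposite inequality if $C'$ is large, independently of $\eta$. Lemma \ref{lem:basic} (i) then yields $\psi\le C'\eta(t-s_2)^{-\al}$, which is the required bound on $[t_1,T]$.

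\smallskip
\noindent\emph{Step 3: construction of the control.} Put $\nu=\lambda\Gamma(1-\al)/(4T)$, and choose $\tilde y_0\in\dom\cA$ with $\|\tilde y_0-y_0\|\le\nu$. The function $F$ is continuous on $(t_0,T]$ and is $O(\tau^{-\al})$. So it can be approximated by elements of $C([t_0,T];H)$ in the norm $\sup\tau^{1+\al}\|\cdot\|$. By Lemma \ref{lem:runge}, there is a bounded $\zeta$, equal to $\tilde y_0$ for $t\le0$, with
\[
\|\cM_{t_0}\zeta-F\|\le\tfrac\lambda4\tau^{-1-\al}.
\]
By Proposition \ref{prop:past} and the second bound in \eqref{membound}, there is a trajectory $\tilde y$ on $[0,t_0]$, starting from $\tilde y_0$, with
\[
\|\cM_{t_0}(\tilde y-\zeta)\|\le\tfrac\lambda4\tau^{-1-\al}.
\]
Extend its control by zero. By \eqref{stab} and the first bound in \eqref{membound}, condition \eqref{hyp} holds for every trajectory which has this control and whose initial value lies within $\nu$ of $y_0$. Steps 1 and 2 apply to all these trajectories. We let their initial values tend to $y_0$ and use the lower semicontinuity of $\varphi$.
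\end{proof}

We can now prove the abstract form of our main result.

\begin{theorem}\label{thm:main}
Let $0<\al<1$ and $m>1+\al$, and assume {\rm(a1)--(a3)}. The following statements are equivalent:
\begin{itemize}
\item[(i)] condition {\rm(K)} holds;
\item[(ii)] for some $T>0$, the states $y(T)$ of \eqref{abs} reachable from $y_0=0$ are dense in $H$;
\item[(iii)] for all $0<t_0<t_1<T$, $y_0\in H$, $z\in C([t_1,T];H)$ and $\eps>0$, there is a step control, vanishing on $(t_0,T]$, such that $\|y(t)-z(t)\|\le\eps$ for all $t\in[t_1,T]$.
\end{itemize}
\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(iii) follows from Proposition \ref{prop:future} and the density of admissible curves, and (iii)$\Rightarrow$(ii) is clear. Let $V$ be an invariant subspace containing $\ran\cB$. By Lemma \ref{lem:inv} (i), $J_\lambda V\subset V$. By Proposition \ref{prop:cauchy}, all solutions starting from $0$ remain in $V$. Hence (ii) implies $V=H$.
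\end{proof}

\subsection{Porous medium systems and the $p$-Laplace equation}

Let $\Omega$, $\omega$, $A$, $B$ and $f$ be as in \eqref{pde}, \eqref{f}, and put $\Phi(y)=f(y)Ay$. We realize \eqref{pde} in $H=H^{-1}(\Omega;\R^d)$, with the inner product induced by the inverse of $-\Delta:H^1_0\to H^{-1}$. We take $U=L^2(\omega;\R^N)$, $\cB u=1_\omega Bu$ and
\[
\cA y=-\Delta\Phi(y),\qquad\dom\cA=\{y\in L^{m+1}:\Phi(y)\in H^1_0\}.
\]
The \emph{scalar porous medium operator} is the case $d=1$, $A=1$. We also consider the $p$-Laplace equation
\begin{equation}\label{plap}
\CD y={\rm div}\big(|\nabla y|^{p-2}\nabla y\big)+1_\omega u,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0,
\end{equation}
with $p>2+\al$. Here $m=p-1$, $H=L^2(\Omega)$, $U=L^2(\omega)$, and $\cA=-\Delta_p$ is defined on $\{y\in W^{1,p}_0:\Delta_py\in L^2\}$. We write $X=L^{m+1}(\Omega;\R^d)$ in the first case and $X=W_0^{1,p}(\Omega)$ in the second.

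\begin{lemma}\label{lem:examples}
Both operators satisfy {\rm(a1)--(a3)}. Each has an energy $\varphi$, finite exactly on $X$, such that, for some $c>0$,
\begin{equation}\label{bregman}
c\|y-z\|_X^{m+1}\le\varphi(y)-\varphi(z)-\la\cA z,y-z\ra,\qquad y\in X,\ z\in\dom\cA.
\end{equation}
Piecewise affine curves with vertices in $C_c^\infty$ are admissible.
\end{lemma}

\begin{proof}
Property (a2) is clear. The last assertion and the density of $\dom\cA$ hold because $\Phi$ and $\xi\mapsto|\xi|^{p-2}\xi$ are of class $C^1$. The first operator has the inverse $\Phi^{-1}\circ(-\Delta)^{-1}$, and the second is onto by minimization of the $p$-Dirichlet functional.

For vectors $\xi,\xi'$ we have the elementary inequality
\begin{equation}\label{vector}
(|\xi|^{m-1}\xi-|\xi'|^{m-1}\xi')\cdot(\xi-\xi')\ge\tfrac12(|\xi|^{m-1}+|\xi'|^{m-1})|\xi-\xi'|^2\ge c|\xi-\xi'|^{m+1}.
\end{equation}
The quantity $\la\cA y-\cA z,y-z\ra$ is the integral of its left-hand side, with $(\xi,\xi')=(A^{1/2}y,A^{1/2}z)$ or $(\xi,\xi')=(\nabla y,\nabla z)$, respectively. Since $X$ embeds continuously in $H$, this gives (a1). The energy is $\varphi(y)=\frac1{m+1}\int_\Omega|\xi|^{m+1}dx$ on $X$. Integrating \eqref{vector} along the segment from $z$ to $y$ gives \eqref{bregman}.

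To check (a3), let $h\in W_0^{1,p}(\Omega)$ solve $-\Delta_ph=1$, where we take $p=2$ in the porous medium case. Comparison with the radial solution on a larger ball shows that $h$ is bounded, and $h\ge0$. Testing the equation with $\psi^2/(h+s)$, $s>0$, and completing the square, we get
\begin{equation}\label{picone}
\int_\Omega\frac{\psi^2}{h+s}\,dx\le\int_\Omega|\nabla h|^{p-2}|\nabla\psi|^2dx
\end{equation}
for $\psi\in C_c^\infty(\Omega)$, and by density for $\psi\in W_0^{1,p}(\Omega)$. For the $p$-Laplacian, \eqref{vector} and \eqref{picone} give (a3) with $v_*=h$.

In the porous medium case, \eqref{picone} and the Cauchy--Schwarz inequality give $\|w\|_{H^{-1}}^2\le\int_\Omega h|w|^2dx$ for $w\in L^2$. Take $v_*=h^{1/m}b$ with $b\in\R^d\setminus\{0\}$. Then $\Phi(v_*)=h\Phi(b)\in H_0^1$ and $|v_*|^{m-1}\ge ch$. So (a3) again follows from \eqref{vector}.
\end{proof}

It remains to determine the invariant subspaces. We do this with the source solutions of the equations without memory.

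\begin{lemma}\label{lem:barenblatt}
For the scalar porous medium operator and for the $p$-Laplacian, every invariant subspace $V$ containing $L^2(\omega)$ equals $H$.
\end{lemma}

\begin{proof}
The functionals annihilating $V$ are represented by functions $\psi$ in $H_0^1(\Omega)$ or $L^2(\Omega)$, respectively. Let $O$ be the largest open subset of $\Omega$ on which each of them vanishes almost everywhere. Then $\omega\subset O$, and $L^2(O)\subset V$ by the Hahn--Banach theorem. We have to show that $O=\Omega$.

The equations $Y_t=\Delta Y^m$ and $Y_t=\Delta_pY$ have the Barenblatt weak solutions \cite{Vazquez,DiBenedetto}
\[
Y(t,x)=a(t)\big(R(t)^k-|x-x_0|^k\big)_+^{\mu},\qquad t>0.
\]
Here $a$ and $R$ are positive multiples of powers of $t$, and $R$ increases from $0$ to $\infty$. The exponents are $(k,\mu)=(2,\frac1{m-1})$ and $(k,\mu)=(\frac p{p-1},\frac{p-1}{p-2})$, respectively. In the first case $Y^m$ is of class $C^1$, and in the second $Y$ is. Hence $Y$ is a $C^1$ solution of $Y'+\cA Y=0$ in $H$ as long as $R(t)<\dist(x_0,\partial\Omega)$. If $x_0\in O$, then $Y(t)\in V$ for small $t$. By Lemma \ref{lem:inv} (ii), this persists as long as $R(t)<\dist(x_0,\partial\Omega)$.

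Fix $\psi$ annihilating $V$, a point $x_*\in O$, and $R<\dist(x_*,\partial\Omega)$. For all $x_0$ in a neighborhood of $x_*$, we have shown that
\[
\int\psi(x)\big(s-|x-x_0|^k\big)_+^\mu\,dx=0,\qquad0<s\le R^k.
\]
Convolve in $s$ with $s^{j-\mu-1}$, where $j>\mu$ is an integer, and differentiate $j$ times. It follows that $\psi$ has zero integral over each ball with center $x_0$ and radius at most $R$. Thus
\begin{equation}\label{means}
\int\psi(x)\,g(|x-x_0|^2)\,dx=0
\end{equation}
for every $g\in C^\infty(\R)$ vanishing on $[R^2,\infty)$.

We now use a classical argument on spherical means \cite[Ch.~VI]{CH}. Each such $g$ is the derivative of another one. Differentiating \eqref{means} in $x_0$, we therefore see that $x_i\psi$ also satisfies \eqref{means}. By induction, so does the product of $\psi$ with any polynomial. Hence $\psi=0$ in the ball with center $x_*$ and radius $R$.

We conclude that $O$ contains the ball of radius $\dist(x_*,\partial\Omega)$ around each of its points $x_*$. So $O$ is relatively closed in the connected set $\Omega$, and $O=\Omega$.
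\end{proof}

\begin{theorem}\label{thm:pde}
Let $0<\al<1$, let $\Omega\subset\R^n$ be bounded, open and connected, and let $\omega\subset\Omega$ be open and nonempty. Let $0<t_0<t_1<T$.
\begin{itemize}
\item[(i)] Let $A$ be symmetric and positive definite, and let $f$ be given by \eqref{f} with $m>1+\al$. Suppose that \eqref{kalman} holds. Then, for all $y_0\in H^{-1}(\Omega;\R^d)$, $z\in C([t_1,T];L^{m+1}(\Omega;\R^d))$ and $\eps>0$, there is a step control for which the solution of \eqref{pde} satisfies \eqref{goal}. If \eqref{kalman} fails, then all solutions starting from $0$ remain in one proper closed subspace of $H^{-1}(\Omega;\R^d)$.
\item[(ii)] Let $p>2+\al$. For all $y_0\in L^2(\Omega)$, $z\in C([t_1,T];W_0^{1,p}(\Omega))$ and $\eps>0$, there is a step control, vanishing on $(t_0,T]$, for which the solution of \eqref{plap} satisfies $\|y(t)-z(t)\|_{W_0^{1,p}}\le\eps$ for all $t\in[t_1,T]$.
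\end{itemize}
\end{theorem}

\begin{proof}
Let $\cS_0$ be the inverse of the scalar porous medium operator. For $\xi\in H^{-1}(\Omega)$ and $b\in\R^d\setminus\{0\}$, the homogeneity of $\Phi$ gives
\begin{equation}\label{tensor}
\cS(\xi b)=f(A^{-1}b)^{-1/m}\,(\cS_0\xi)\,A^{-1}b.
\end{equation}
Let $Z_0$ be the closure of $L^2(\omega)$ in $H^{-1}(\Omega)$, and let $Z_{j+1}$ be the closed linear span of $\cS_0Z_j$. If $w\in C_c^\infty(\omega)$, then $-\Delta w^{[m]}\in Z_0$ by mollification, so $w\in Z_1$. Thus $Z_0\subset Z_1$, and the sequence $Z_j$ is increasing. The closure of its union is invariant under the continuous map $\cS_0$. By Lemma \ref{lem:barenblatt}, this closure is $H^{-1}(\Omega)$.

Assume \eqref{kalman}, and let $V$ be an invariant subspace containing $\ran\cB$. By \eqref{tensor} and induction, $\xi A^{-i}b\in V$ for all $\xi\in Z_i$ and $b\in\ran B$. In particular, for $\xi\in Z_j$ this holds for all $i\ge j$. By \eqref{kalman}, the vectors $A^{-i}b$ with $j\le i<j+d$ and $b\in\ran B$ span $\R^d$. So $V$ contains $(Z_j)^d$ for every $j$, and (K) holds. For \eqref{plap}, condition (K) is Lemma \ref{lem:barenblatt}.

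In both cases we may assume that $z$ is piecewise affine with vertices in $C_c^\infty$. Proposition \ref{prop:future} and \eqref{bregman} then give $\|y-z\|_X^{m+1}\le C\eta$ on $[t_1,T]$, with $\eta$ arbitrarily small.

Finally, suppose that \eqref{kalman} fails. The range $E$ of the Kalman matrix is then a proper subspace of $\R^d$, and $\Phi^{-1}(E)\subset E$. Hence $H^{-1}(\Omega;E)$ is a proper invariant subspace containing $\ran\cB$. As in the proof of Theorem \ref{thm:main}, it contains all solutions starting from $0$.
\end{proof}

\begin{remark}
By \eqref{vector}, Theorem \ref{thm:main} also applies with $H=\R^d$ and $\cA=\Phi$, and then (K) is exactly \eqref{kalman}. This covers the system \eqref{ode} when $A$ is symmetric and positive definite and $f$ is given by \eqref{f}.
\end{remark}

\begin{remark}
Changes of sign cannot be avoided in Theorem \ref{thm:pde}. Let $d=1$ and $A=1$, and consider nonnegative trajectories with a fixed $y_0\neq0$ and with $u=0$ after $t_0$. On $(t_1,T)\times\Omega$ they satisfy
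\[
\D{t_1}y-\Delta y^m=\cM_{t_1}y\ge\frac{y_0\,t^{-\al}}{\Gamma(1-\al)}.
\]
If they approached the curve $z=0$ as in \eqref{goal}, the left-hand side would tend to zero in the sense of distributions, which is impossible.
\end{remark}

%%%%%
\section*{Appendix}
%%%%%

We prove Proposition \ref{prop:cauchy} by the usual Yosida approximation. Let $w=\cB u$ and $\cA_\lambda=(I-J_\lambda)/\lambda=\cA J_\lambda$. Since $\cA_\lambda$ is Lipschitz, the equation
\[
y_\lambda=y_0+\Iot^\al(w-\cA_\lambda y_\lambda)
\]
has a unique continuous solution, obtained by Picard iteration. If $V$ is as in the proposition, all iterates take values in $V$.

The kernel $k(t)=\lambda^{-1}t^{\al-1}E_{\al,\al}(-t^\al/\lambda)$, where $E_{\al,\al}$ is the Mittag-Leffler function, is positive and has the Laplace transform $(1+\lambda s^\al)^{-1}$ (see \cite{GKMR}). Hence $\int_0^Tk\,dt<1$ and $\lambda\sum_{j\ge1}k^{*j}=t^{\al-1}/\Gamma(\al)$. Two solutions with the same initial value and with right-hand sides $w,\tilde w$ satisfy
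\[
y_\lambda-\tilde y_\lambda=k*\big(\lambda(w-\tilde w)+J_\lambda y_\lambda-J_\lambda\tilde y_\lambda\big).
\]
Taking norms and iterating, we obtain
\begin{equation}\label{yosida}
\|y_\lambda-\tilde y_\lambda\|\le\Iot^\al\|w-\tilde w\|.
\end{equation}

Extend $w$ by $\cA_\lambda y_0$ to $t\le0$. Since $\|\cA_\lambda y_0\|\le\|\cA y_0\|$, the jumps of $w$ at the partition points $s_j\ge0$ are bounded by numbers $b_j$ independent of $\lambda$. For $h>0$, the translate $y_\lambda(\cdot-h)$ is the solution with right-hand side $w(\cdot-h)$. So \eqref{yosida} gives
\begin{equation}\label{modulus}
\|y_\lambda(t)-y_\lambda(t-h)\|\le\int_{t-h}^tG(s)\,ds,\qquad
G(s)=\frac1{\Gamma(\al)}\sum_{s_j<s}b_j(s-s_j)^{\al-1}.
\end{equation}
Thus $y_\lambda$ is absolutely continuous and regular, and $\|\CD y_\lambda\|\le\Iot^{1-\al}G\le\sum_jb_j$. The equation $\CD y_\lambda+\cA_\lambda y_\lambda=w$ holds almost everywhere. It then holds everywhere, since its terms are continuous on each $(s_j,s_{j+1}]$. In particular, $\cA_\lambda y_\lambda$ is bounded uniformly in $\lambda$.

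Writing $y_\lambda=J_\lambda y_\lambda+\lambda\cA_\lambda y_\lambda$ and using the monotonicity of $\cA$, we get
\[
\D{0}\|y_\lambda-y_\mu\|^2\le-2\la\cA_\lambda y_\lambda-\cA_\mu y_\mu,y_\lambda-y_\mu\ra\le C(\lambda+\mu).
\]
By Lemma \ref{lem:basic} (i), $y_\lambda$ converges uniformly as $\lambda\to0$. The limit $y$ satisfies \eqref{modulus}. Dominated convergence in \eqref{marchaud} gives $\CD y_\lambda(t)\to\CD y(t)$ for every $t>0$. Passing to the limit in $y_\lambda-\lambda\cA_\lambda y_\lambda=\cS(\cA_\lambda y_\lambda)$, we obtain $y=\cS(w-\CD y)$. This is \eqref{abs}, with $\cA y$ bounded.

Finally, let $y,\tilde y$ be regular solutions with the same control, and put $r=\|y-\tilde y\|$. By \eqref{split} and \eqref{comp1}, $\D{0}r\le r(0)t^{-\al}/\Gamma(1-\al)$ wherever $r>0$. Lemma \ref{lem:basic} (i) gives $r\le r(0)$. This proves uniqueness and, together with \eqref{yosida}, the estimate \eqref{stab}.

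\end{document}
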